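# POLARIS: Approximating the Spatial Autoregression Likelihood to Constant Relative Error in Õ(n^{4/3}) Time on Any Sparse Neighborhood Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood inference for the spatial autoregression (SAR) model on $n$ sites requires the determinant of $\mathbf I-\rho\mathbf W$. On general sparse graphs, the fastest published methods we know that find it within a constant factor take about $n^{3/2}$ operations and need a symmetric neighbor relation. We present a randomized method, **P**ivots **O**btained **L**ocally **A**nd **R**efined by **I**ndependent **S**ampling (POLARIS), that lowers the exponent to $4/3$ and needs neither symmetry nor geometry.

Suppose $\mathbf W$ has absolute row sums at most one and at most $m$ nonzero entries, where $m\ge n$, and let $|\rho|\le1-\gamma$. With high probability, POLARIS computes $\ln\det(\mathbf I-\rho\mathbf W)$ to additive error $\delta$ in $\tilde O(m+mn^{1/3}\delta^{-2/3})$ expected arithmetic operations. The dependence on $1/\gamma$ is polylogarithmic. The same bound covers the whole log-determinant curve on $[0,1-\gamma]$.

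For symmetric neighborhoods of bounded size, with $\gamma$ and the number of regressors fixed, this locates the maximum likelihood estimate on that interval within $\varepsilon$ in $\tilde O(n+(n/\varepsilon)^{2/3})$ operations. The method also counts the spanning trees of a sparse graph with polynomially bounded weights, to constant relative error, in $\tilde O(n^{4/3})$ operations.

**Index Terms:** Spatial Autoregression Model, Maximum Likelihood, Log-Determinant, Random Walks, Spanning Trees.

## I. Introduction

Given a response $\mathbf y$ on $n$ sites, an $n$-by-$k$ regressor matrix $\mathbf X$ and a neighborhood matrix $\mathbf W$, the SAR model is $\mathbf y=\rho\mathbf W\mathbf y+\mathbf X\beta+\epsilon$. With independent Gaussian errors of common variance, its profile log-likelihood is, up to a constant,

$$L(\rho)=F(\rho)-\frac n2\ln \mathit{SSE}(\rho),\qquad F(\rho)=\ln\det(\mathbf I-\rho\mathbf W).\tag{1}$$

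Here $\mathit{SSE}(\rho)$ is the residual sum of squares from regressing $\mathbf y-\rho\mathbf W\mathbf y$ on $\mathbf X$. It is a quadratic in $\rho$ and is cheap to compute, so the cost of $F$ decides how large a problem can be solved.

The NORTHSTAR algorithm of Celik, Kazar, Shekhar, Boley and Lilja [3] reduces the number of times $F$ is evaluated. Each remaining evaluation is a sparse LU factorization. Their run on a million sites took 45 hours, and they report that the saving fades as $\rho$ approaches one. This paper lowers the cost of the determinant itself, including for $\rho$ close to one.

The determinant is a product of $n$ pivots, and each pivot is the probability that a random walk fails to return to its start. Fix a budget $w$. After ordering the sites at random, we give each pivot a region, from outside which the walk returns with probability at most $1/w$. These regions have expected total size $\tilde O(mw)$ on every graph. We solve for each pivot inside its region and sample the remainder, with variance $O(1/w^2)$ per sample. A further $\tilde O(mw)$ operations bring the total variance down to $\tilde O(n/w^3)$, so $w\approx n^{1/3}$ gives constant error.

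### A. An Illustrative Application Domain

Consider choosing between two neighborhood structures for a million house prices, one based on nearest neighbors and one on commuting links. Both are sparse, but neither need be planar or symmetric. Their log-determinants differ, so a likelihood ratio that is correct within a constant factor calls for constant additive error in $F$.

Ignoring constants and logarithms, Monte Carlo trace estimation then needs $n=10^6$ passes over $\mathbf W$. The best symmetric methods, where they apply, cost the equivalent of $n^{1/2}=10^3$ passes. The corresponding figure for POLARIS is $n^{1/3}=10^2$.

### B. Problem Statement

**Given:**
- A real $n$-by-$n$ matrix $\mathbf P$, with $n\ge2$, stored by rows. In the SAR model, $\mathbf P=\rho\mathbf W$.
- An accuracy $\delta>0$ and a failure probability $\zeta\in(0,1/2)$.

**Find:**
- A number within $\delta$ of $\ln\det(\mathbf I-\mathbf P)$, with probability at least $1-\zeta$.

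**Objective:**
- Minimize the expected number of operations. Real arithmetic, comparisons, logarithms and uniform random draws have unit cost.

**Constraints:**
- $\sum_x|P_{ux}|\le1-\gamma$ for every row $u$, where $\gamma\in(0,1/2]$ is known.

TABLE I. NOTATION

| Symbol | Definition |
|---|---|
| $d_v$ | One plus the number of nonzero entries in row $v$ |
| $\mathrm{vol}(S)$ | $\sum_{v\in S}d_v$ |
| $m$ | The volume of the set of all sites |
| $\mathbf P[S,T]$ | The submatrix with rows $S$ and columns $T$ |
| $\mathbf G_S$ | $(\mathbf I-\mathbf P[S,S])^{-1}$ |
| $\tilde O$ | Hides a fixed power of $\ln\bigl(n/(\gamma\zeta\min\{\delta,1\})\bigr)$ |

### C. Related Work

Exact SAR solutions use all eigenvalues of $\mathbf W$ [19] or sparse factorization [20], [3]. Factorization is efficient on graphs with small separators [16], but sparsity alone does not prevent fill-in. The Monte Carlo method of Barry and Pace [2] needs no separators. With $s$ probe vectors, its error in $F$ is typically of order $\sqrt{n/s}$.

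For a symmetric neighbor relation, computing $F$ amounts to counting weighted spanning trees. For $\delta\le1$, Durfee, Peebles, Peng and Rao [8] obtained time $\tilde O(n^2\delta^{-2})$, and Chu et al. [4] lowered the exponent of $n$ to $15/8+o(1)$. The closest earlier results are the $\tilde O(m^{3/2}\delta^{-1})$ algorithm of Liu, Peng and Yang [17] and the algorithm of Li and Yang [15], which costs about $m+n^{3/2}$ at constant accuracy. These methods rely on spectral sparsification or on properties of electrical flows in undirected graphs.

POLARIS builds on several existing ideas:

- Writing a determinant as a product of Green's functions is classical [14].
- Combining a backward local computation with forward walks is the bidirectional PageRank method of Lofgren, Banerjee and Goel [18]. It is the source of our cubic gain in variance, but its cost is polynomial in $1/\gamma$.
- Counting records in a random order follows Cohen [5].
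- Shortcutting walks by linear solves comes from Kelner and Mądry [12]. It was combined with random stopping sites in [7], [9].
- Our second moment bound is Khas'minskii's argument [13].

### D. Contributions

1. We construct small regions for all $n$ pivots at once, on any weighted directed graph (Lemma 4.1).
2. We solve the problem of Section I-B in $\tilde O(m+mn^{1/3}\delta^{-2/3})$ operations (Theorem 4.1). This also improves the time for approximately counting the spanning trees of sparse graphs with polynomially bounded weights (Corollary 4.1).
3. We approximate $F$ on all of $[0,1-\gamma]$ within the same bound (Theorem 5.1). For symmetric neighborhoods, we locate the maximum likelihood estimate on this interval to a prescribed accuracy (Theorem 5.2).

### E. Outline of the Paper and Scope

Section II relates pivots to random walks. Section III describes POLARIS, Section IV analyzes it, and Section V applies it to SAR estimation. Section VI concludes. The study is analytical: it reports no experiments and proves no lower bound.

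## II. Basic Concepts: Pivots and Random Walks

We assume $\mathbf P\ge0$ until the last step of Theorem 4.1. A *walk* at site $u$ moves to $x$ with probability $P_{ux}$ and dies with the remaining probability. Then $G_S(u,x)$ is the expected number of visits to $x$ by a walk from $u$ before it leaves $S$. Visits at time zero always count. The first site visited outside $S$ has the *exit law*

$$\nu_S^u(x)=\sum_{z\in S}G_S(u,z)P_{zx},\qquad x\notin S,$$

whose missing mass is the probability of dying inside $S$. All functions of a site are taken to be zero at death.

Label the sites $1,\dots,n$ in any order, and put $V_i=\{i,\dots,n\}$. Let $h_i(x)$ be the probability that a walk from $x$ visits $i$ before visiting any smaller label.

**Lemma 2.1:** Let $i\in R_i\subseteq V_i$ for each $i$, and let $q_i=\sum_{x\notin R_i}\nu^i_{R_i}(x)h_i(x)$. Then

$$\ln\det(\mathbf I-\mathbf P)=\sum_{i=1}^n\bigl[\ln(1-q_i)-\ln G_{R_i}(i,i)\bigr].\tag{2}$$

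*Proof:* By Cramer's rule,

$$G_{V_i}(i,i)=\frac{\det(\mathbf I-\mathbf P[V_{i+1},V_{i+1}])}{\det(\mathbf I-\mathbf P[V_i,V_i])},$$

where the empty determinant is one. The product of these numbers is $1/\det(\mathbf I-\mathbf P)$. Splitting the visits to $i$ at the first exit from $R_i$ gives $G_{V_i}(i,i)=G_{R_i}(i,i)+q_iG_{V_i}(i,i)$. Solve for $G_{V_i}(i,i)$ and take logarithms. ■

We use one algorithm from the literature.

**Fact 2.1** ([1], [6]): Let $\mathbf B$ be a nonnegative $s$-by-$s$ matrix with $e$ nonzero entries and row sums at most $1-\gamma$. Let $\mathbf A$ be $\mathbf I-\mathbf B$ or its transpose. Given $\mathbf b$ and $\eta\in(0,1/2)$, one can compute $\mathbf A^{-1}\mathbf b$ with entrywise error at most $\eta\|\mathbf b\|_\infty$ in $(s+e)\,\mathrm{polylog}(s/(\gamma\eta))$ expected operations.

This is the M-matrix solver of [1], run with the directed Laplacian solver of [6]. It applies because the row and column sums of $\mathbf A^{-1}$ are at most $s/\gamma$. A small residual certifies the answer, so a failed run can be repeated. For fixed $\gamma$, a truncated geometric series gives the same bound.

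In particular, a row or column of $\mathbf G_S$, or an exit law from $S$, costs $\tilde O(\mathrm{vol}(S))$ operations.

## III. Proposed Approach

### A. POLARIS Algorithm

The parameters are

$$w=\max\left\{4,\left\lceil\left(\frac{400\,n(1+\ln n)}{\delta^2}\right)^{1/3}\right\rceil\right\},\qquad \sigma=\frac1{3w\lceil\log_2n\rceil},$$

$$J=\max\{1,\lceil\log_4(4n/\delta)\rceil\},\qquad K_i=\frac{wi}{n}.$$

Give each site $v$ a number $a_v=d_v+\lceil m/n\rceil$ of tickets. There are $N\le3m$ tickets in all. Shuffle them uniformly, and let $t_v$ be the position of the first ticket of $v$. Label the sites $1,\dots,n$ in increasing order of $t_v$.

Step (i) builds the regions. Split the interval $\{1,\dots,n\}$ in half repeatedly, down to single labels. This gives a binary tree of depth $\lceil\log_2n\rceil$. Each interval $B$ in the tree receives a region $R_B$, computed inside the region of its parent. We write $R_i$ for $R_{\{i\}}$.

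Step (ii) estimates the terms $\ln(1-q_i)$ in (2). Define

$$\hat h_i(z)=\frac{G_{R_i}(z,i)}{G_{R_i}(i,i)}\quad(z\in R_i),\qquad f_i(u)=\sum_{z\in R_i}P_{uz}\hat h_i(z)\quad(u\notin R_i),$$

with both functions zero elsewhere. Thus $\hat h_i(z)$ is the probability of reaching $i$ without leaving $R_i$. From independent outputs $Y_1,\dots,Y_J$ of the routine SAMPLE($i$) in Figure 1, form

$$Z_i=\sum_{j=1}^J\frac{Y_1Y_2\cdots Y_j}{j}.\tag{3}$$

```
Input:  (P, δ)
Output: an estimate of ln det(I − P)

Step (i) {
  label the sites by shuffling tickets; the root region is all sites
  for each child B of each interval A, from the root down:
      U = { x in R_A : x > max B }
      solve (I − P[U,U]) g = P[U,B]·1 with entrywise error ≤ σ
      R_B = B ∪ { x in U : computed g(x) ≥ 2σ } }
Step (ii) {
  for i = 1, ..., n:
      compute row i and column i of G_{R_i}
      tabulate ĥ_i and the exit law from R_i started at i
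      M_i = floor(K_i) or ceil(K_i), chosen at random with mean K_i
      C_i = (sum of M_i independent copies of Z_i) / K_i }
return − Σ_i ( ln G_{R_i}(i,i) + C_i )

SAMPLE(i):
  draw x from the exit law from R_i started at i;  S = ∅;  Y = 0
  while the walk is alive and x > i:
      S = S ∪ {x}
      Y = Y + Σ_{u in S} G_S(x,u) f_i(u)
      redraw x from the exit law from S started at x
  return Y
```

Fig. 1. The POLARIS algorithm.

### B. Design Decisions

*1) The Order of the Sites:* Under the random order, each site affects few pivots on average. This keeps the regions small.

**Lemma 3.1:** For every site $x$, the mean of $\sum_ih_i(x)$ over the shuffle is at most $1+\ln N$.

*Proof:* Run a walk from $x$ independently of the shuffle. Let $u_1,u_2,\dots$ be its distinct sites in order of first visit. Call $u_j$ a *record* if its label is smaller than those of $u_1,\dots,u_{j-1}$. Given the shuffle, $\sum_ih_i(x)$ is the expected number of records.

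Given the walk, $u_j$ is a record with probability $a_{u_j}/(a_{u_1}+\dots+a_{u_j})$. These probabilities sum to at most $1+\frac12+\dots+\frac1N$. ■

*2) The Number of Tickets:* Write $a(S)=\sum_{v\in S}a_v$. The two terms in $a_v$ ensure that

$$\mathrm{vol}(S)\le a(S),\qquad |S|\le\frac nm\,a(S).\tag{4}$$

A bound on tickets therefore controls both the size and the number of the systems solved in SAMPLE.

**Lemma 3.2:** Let $T_v$ be the set of sites other than $v$ that a walk from $v$ visits before it dies or meets a smaller label than that of $v$. Over the shuffle and the walk,

$$\mathbb E\bigl[a(T_v)^2\mid t_v\bigr]\le 8N^2/t_v^2.$$

*Proof:* Fix the whole walk, and list its distinct sites other than $v$ in order of first visit. Given $t_v=t$, the first $t-1$ tickets form a uniformly random subset of the tickets of the other sites.

If $a(T_v)>z$, then the shortest prefix of the list that owns more than $z$ tickets owns none of these $t-1$. This has probability at most $e^{-z(t-1)/N}$. For $t\ge2$, integration gives a second moment of at most $2N^2/(t-1)^2\le8N^2/t^2$. For $t=1$, use $a(T_v)\le N$. ■

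*3) The Sampling Rates:* By (4) and Lemma 3.2, a sample for pivot $i$ costs at most about $nm/i^2$. We take $K_i$ proportional to the inverse square root of this cost. The total cost and the total variance then both become harmonic sums.

## IV. Analysis of the POLARIS Algorithm

We first treat the solves in Step (ii) as exact. Appendix I removes this simplification.

### A. Is POLARIS Correct?

**Lemma 4.1:** *Region Lemma:* Step (i) produces sets with $i\in R_i\subseteq V_i$ and

$$h_i(x)\le1/w\quad\text{for all }x\notin R_i.\tag{5}$$

The expected total volume of the regions of all intervals is $O(mw\log^3m)$.

*Proof:* The inclusions hold by construction. For an interval $B$, let $g_B(x)$ be the probability that a walk from $x$ visits some label at most $\max B$ and that the first such label lies in $B$. We use three properties.

- $g_{\{i\}}=h_i$.
- $g_B\le\sum_{i\in B}h_i$, because that first label is visited before any smaller one.
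- $g_B\le g_A$ if $B\subseteq A$. Indeed, on the event defining $g_B$, the first label at most $\max A$ either exceeds $\max B$ or lies in $B$. In both cases it lies in $A$.

We claim that, for every interval $B$ of depth $j$,

$$g_B\ge\sigma\ \text{ on }R_B,\qquad g_B\le3\sigma j\ \text{ off }R_B.\tag{6}$$

At the root, $g_B=1$ and $R_B$ contains every site, so (6) holds. Now let $B$ be a child of $A$. The exact solution $g(x)$ in Step (i) is the probability that a walk from $x\in U$ leaves $U$ directly into $B$. Hence $g\le g_B$ on $U$. A retained site of $U$ has $g\ge\sigma$, and $g_B=1$ on $B$. This proves the first inequality.

For the second, let $x\notin R_B$. There are three cases.

- If $x<\min B$, then $g_B(x)=0$.
- If $x>\max B$ and $x\notin R_A$, then $g_B(x)\le g_A(x)\le3\sigma(j-1)$ by induction.
- Otherwise $x\in U$ and $g(x)\le3\sigma$. A walk that does not leave $U$ into $B$ either dies or leaves at a site covered by the first two cases. So $g_B(x)\le3\sigma+3\sigma(j-1)$.

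This proves (6). At the leaves it gives (5), by the choice of $\sigma$.

The intervals at a fixed depth are disjoint. Summing over them,

$$\sum_B\mathrm{vol}(R_B)\le\frac1\sigma\sum_xd_x\sum_Bg_B(x)\le\frac1\sigma\sum_xd_x\sum_ih_i(x).$$

By Lemma 3.1, the mean of the right side is at most $m(1+\ln N)/\sigma$. Now sum over the depths. ■

By (5), $q_i\le1/w$. Recording only whether a walk returns to $i$ could give a variance of order $1/w$. SAMPLE gains a further factor of $w$.

**Lemma 4.2:** Given the outcome of Step (i), the output $Y$ of SAMPLE($i$) satisfies $\mathbb EY=q_i$ and $\mathbb EY^2\le2/w^2$.

*Proof:* Put $e=h_i-\hat h_i$. This function vanishes on labels at most $i$ and equals $h_i$ off $R_i$. For $x\in R_i$, it is the probability that the walk first reaches $i$ before any smaller label, but only after leaving $R_i$. By (5) and the strong Markov property,

$$0\le e\le1/w\quad\text{everywhere.}$$

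For $u>i$ we have $h_i(u)=(\mathbf Ph_i)(u)$. If $u\in R_i$, we also have $\hat h_i(u)=(\mathbf P\hat h_i)(u)$. If $u\notin R_i$, then $\hat h_i(u)=0$ and $(\mathbf P\hat h_i)(u)=f_i(u)$. In both cases,

$$e(u)=f_i(u)+(\mathbf Pe)(u).$$

Solving these equations on a set $S\subseteq V_{i+1}$ gives, for $x\in S$,

$$e(x)=\sum_{u\in S}G_S(x,u)f_i(u)+\sum_{z\notin S}\nu^x_S(z)e(z).\tag{7}$$

Each iteration of SAMPLE adds a new site to $S$, so there are at most $n$ iterations. The first sum in (7) is the amount added to $Y$, and the second is the mean of $e$ at the next site. By backward induction, the expected amount still to be added, given the past and the current site $x$, equals $e(x)$. The initial site lies outside $R_i$, where $e=h_i$. Hence $\mathbb EY=q_i$.

Let $r_s\ge0$ be the amount added in iteration $s$, with $r_s=0$ after termination. It is determined at the start of that iteration. Therefore

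$$\mathbb EY^2\le2\sum_s\mathbb E\Bigl[r_s\sum_{s'\ge s}r_{s'}\Bigr]\le\frac2w\sum_s\mathbb Er_s=\frac{2q_i}w\le\frac2{w^2}.\qquad■$$

**Lemma 4.3:** The output of POLARIS is within $3\delta/4$ of $\ln\det(\mathbf I-\mathbf P)$ with probability at least $19/20$.

*Proof:* Condition on Step (i). By (3) and independence, $\mathbb EC_i=\mathbb EZ_i=\sum_{j\le J}q_i^j/j$. Since $q_i\le1/4$, this is within $4^{-J}$ of $-\ln(1-q_i)$. By (2), the bias of the output is at most $n4^{-J}\le\delta/4$.

Lemma 4.2, Minkowski's inequality and $w\ge4$ give

$$(\mathbb EZ_i^2)^{1/2}\le\sum_{j\ge1}(\sqrt2/w)^j\le\sqrt5/w.$$

Since $\mathrm{Var}\,M_i\le K_i$,

$$\mathrm{Var}\,C_i=\frac{K_i\,\mathrm{Var}\,Z_i+(\mathrm{Var}\,M_i)(\mathbb EZ_i)^2}{K_i^2}\le\frac{\mathbb EZ_i^2}{K_i}\le\frac{5n}{w^3i}.$$

The $C_i$ are independent, so the output has variance at most $5n(1+\ln n)/w^3\le\delta^2/80$. By Chebyshev's inequality, it is within $\delta/2$ of its mean with probability at least $19/20$. ■

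### B. How Computationally Expensive Is POLARIS?

Define the *work* of a run as the total volume of the sets on which it solves a system or scans rows, plus the number of random draws. With sets stored in search trees and exit laws stored as cumulative sums, Fact 2.1 shows that a unit of work costs $\tilde O(1)$ expected operations.

**Lemma 4.4:** The expected work is $O(mw\log^3m+Jmw\log n)$.

*Proof:* The shuffle takes work $O(m)$. Step (i) and the tabulations in Step (ii) use each region a bounded number of times, so Lemma 4.1 bounds their work by the first term.

Let $v$ be the site with label $i$. By the strong Markov property, the sites drawn in SAMPLE($i$) can be read off a single walk from $v$. The first is its exit from $R_i$, and the others are its successive exits from the growing set $S$. Until the routine stops, this walk meets no label below $i$. Hence the final set $S$ is contained in $T_v$.

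The routine solves $|S|$ systems, each of volume at most $\mathrm{vol}(S)$. It obtains $f_i$ on $S$ by scanning the rows of $S$. By (4), its work is

$$O\Bigl(1+\frac nm\,a(T_v)^2\Bigr).$$

Given Step (i), the expected number of calls for $v$ is $JK_i$. This is at most $Jw$. It is also at most $Jwt_v/n$, because $i\le t_v$. By Lemma 3.2, the expected work of all calls is at most a constant times

$$Jwn+\sum_v\mathbb E\left[\frac{Jwt_v}n\cdot\frac nm\cdot\frac{8N^2}{t_v^2}\right]\le Jwn+72Jwm\;\mathbb E\sum_v\frac1{t_v}.$$

The $t_v$ are distinct positive integers, so the last sum is at most $1+\ln n$. ■

**Theorem 4.1:** *Log-Determinant Theorem:* Let $\mathbf P$ be a real matrix with absolute row sums at most $1-\gamma$. With probability at least $1-\zeta$, one can compute $\ln\det(\mathbf I-\mathbf P)$ to additive error $\delta$ in

$$\tilde O\bigl(m+m\,n^{1/3}\delta^{-2/3}\bigr)$$

expected operations.

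*Proof:* First let $\mathbf P\ge0$. Run POLARIS with the solver accuracy of Appendix I. Stop with an arbitrary output if the work exceeds 20 times the bound of Lemma 4.4. Each of the following events has probability at most $1/20$:

- The run with exact solves has error above $3\delta/4$ (Lemma 4.3).
- That run exceeds the work limit (Markov's inequality).
- The actual run, coupled to it, makes a different draw (Appendix I).

Outside these events, the actual run finishes within $\delta/4$ of the exact run, so its error is at most $\delta$. The median of $O(\log(1/\zeta))$ independent runs succeeds with probability at least $1-\zeta$. The expected cost is $\tilde O(mw)$, which is the stated bound.

For general $\mathbf P$, we use Gremban's doubling [10]. Write $\mathbf P=\mathbf P^+-\mathbf P^-$ in positive and negative parts. Then

$$\det\left(\mathbf I-\begin{bmatrix}\mathbf P^+&\mathbf P^-\\\mathbf P^-&\mathbf P^+\end{bmatrix}\right)=\det(\mathbf I-\mathbf P^+-\mathbf P^-)\,\det(\mathbf I-\mathbf P).$$

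So two nonnegative instances suffice, each with accuracy $\delta/2$ and failure probability $\zeta/2$. ■

### C. How Does the Cost Compare with Related Approaches?

The closest earlier results are stated for spanning trees, so we record that case.

**Corollary 4.1:** Consider a directed graph with positive edge weights and a root. Suppose its random walk reaches the root from every vertex in expected time at most a given number $H$. For $\delta\le1$, the total weight of the spanning trees directed toward the root can be found within a factor $e^{\pm\delta}$, with probability at least $1-\zeta$, in $mn^{1/3}\delta^{-2/3}\,\mathrm{polylog}(nH/(\delta\zeta))$ expected operations. For a connected simple undirected graph with weights in $[1,U]$, one may take $H=n^3U$.

*Proof:* Let $\mathbf P$ be the transition matrix restricted to the non-root vertices. By the matrix-tree theorem, the required weight is $\det(\mathbf I-\mathbf P)$ times the product of their weighted out-degrees.

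The rows of $\sum_{j\ge0}\mathbf P^j$ sum to at most $H$. Hence, for $0\le s\le1$,

$$\Bigl|\frac d{ds}\ln\det(\mathbf I-s\mathbf P)\Bigr|=\sum_{j\ge1}s^{j-1}\,\mathrm{tr}\,\mathbf P^j\le nH.$$

Apply Theorem 4.1 to $(1-\gamma)\mathbf P$, with $\gamma=\delta/(2nH)$ and accuracy $\delta/2$. In the undirected case, a hitting time is at most the total weighted degree times an effective resistance, which is at most $n^2U\cdot n$. ■

TABLE II. COST ON GENERAL GRAPHS WITH $m=O(n)$ AND $\delta\le1$, OMITTING LOWER-ORDER FACTORS

| Method | Operations | Needs symmetry |
|---|---|---|
| Monte Carlo traces, fixed $\gamma$ [2] | $n^2\delta^{-2}$ | No |
| Chu et al. [4] | $n^{15/8}\delta^{-7/4}$ | Yes |
| Liu, Peng and Yang [17] | $n^{3/2}\delta^{-1}$ | Yes |
| Li and Yang, constant $\delta$ [15] | $n^{3/2}$ | Yes |
| POLARIS | $n^{4/3}\delta^{-2/3}$ | No |

POLARIS improves on [17] at every density. At constant accuracy, it improves on [15] when $m$ is polynomially below $n^{7/6}$, while [15] is faster on denser symmetric inputs. Exact methods remain preferable for very small $\delta$. On planar graphs, nested dissection with fast matrix multiplication also has a smaller exponent.

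## V. Application to SAR Parameter Estimation

### A. The Whole Likelihood Curve

**Theorem 5.1:** Let $\mathbf W$ have absolute row sums at most one. In $\tilde O(m+mn^{1/3}\delta^{-2/3})$ expected operations, one can construct a piecewise polynomial $\tilde F$ with $\tilde O(1)$ coefficients such that, with probability at least $1-\zeta$,

$$|\tilde F(\rho)-F(\rho)|\le\delta,\qquad|\tilde F'(\rho)-F'(\rho)|\le\frac{\delta}{1-\rho}\qquad\text{for all }\rho\in[0,1-\gamma].$$

At a breakpoint, either piece may be used.

*Proof:* Cover $[0,1-\gamma]$ by the intervals $[1-4r,1-2r]$ for $r=\frac14,\frac18,\dots$, stopping once $2r\le\gamma$. Fix one such interval.

The eigenvalues $\lambda_j$ of $\mathbf W$ have modulus at most one, and the disc of radius $2r$ about $1-3r$ lies in $|\rho|\le1-r$. On that disc, $F=\sum_j\ln(1-\rho\lambda_j)$ is analytic and $|F|\le n\ln(1/r)$. Let $Q$ be its Taylor polynomial of degree $D$ about the center. Cauchy's estimates give, on the interval,

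$$\max\{|F-Q|,\ r|F'-Q'|\}\le n\ln(1/r)\,(D+2)2^{-D}.$$

Choose the least $D\ge1$ for which the right side is at most $\delta'=\delta/(20D^3)$. Then $D=\tilde O(1)$.

Use Theorem 4.1 to estimate $F$ within $\delta'$ at the $D+1$ Chebyshev nodes of the interval, and let $\tilde F$ interpolate the estimates. Divide the failure probability equally among the nodes of all intervals.

The polynomial $\tilde F-Q$ has magnitude at most $2\delta'$ at the nodes. Their Lebesgue constant is at most $D+1$, so $|\tilde F-Q|\le2(D+1)\delta'$ on the interval. Markov's inequality for polynomials [21] then gives $r|\tilde F'-Q'|\le2D^2(D+1)\delta'$. Thus $|\tilde F-F|$ and $r|\tilde F'-F'|$ are both at most $5D^3\delta'=\delta/4$. Since $1-\rho\le4r$, the result follows. ■

The function $\tilde F$ depends only on $\mathbf W$. Substituted into (1), it gives the likelihood of every dataset on that neighborhood structure within a factor $e^{\pm\delta}$, throughout $[0,1-\gamma]$.

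### B. The Maximum Likelihood Estimate

For symmetric neighborhoods, $L$ has a single peak [3], [11]. A quantitative form of that property turns Theorem 5.1 into a bound on the estimate.

**Theorem 5.2:** Let $\mathbf W$ be the row-normalized adjacency matrix of a simple undirected graph with degrees between $1$ and $\Delta$. Suppose $\mathbf X$ has full column rank and $\mathit{SSE}>0$ on $[0,1-\gamma]$. Let $\hat\rho$ maximize $L$ on this interval. For $0<\varepsilon\le1$, one can find $\hat\rho$ within $\varepsilon$, with probability at least $1-\zeta$, in

$$\tilde O\Bigl(nk^2+m+m\,(\Delta/\gamma^2)^{2/3}(n\varepsilon^2)^{-1/3}\Bigr)$$

expected operations. Here $\tilde O$ hides a power of $\ln(n/(\gamma\zeta\varepsilon))$. For fixed $k$, $\Delta$ and $\gamma$, the bound is $\tilde O(n+(n/\varepsilon)^{2/3})$.

*Proof:* The matrix $\mathbf W$ is similar to a symmetric matrix, so its eigenvalues lie in $[-1,1]$. Let $\mu$ and $V$ be the mean and variance of the $n$ numbers $\xi_j=\lambda_j/(1-\rho\lambda_j)$. Then

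$$F'/n=-\mu,\qquad F''/n=-V-\mu^2,\qquad|\mu|\le1/\gamma.$$

We have $|\xi_j-\xi_l|\ge|\lambda_j-\lambda_l|/4$, $\mathrm{tr}\,\mathbf W=0$ and $\mathrm{tr}\,\mathbf W^2\ge n/\Delta$. Hence $V\ge c$, where $c=1/(16\Delta)$.

Put $\phi=L'/n$ and $s=\sqrt{\mathit{SSE}}$, so that $s'/s=-\mu-\phi$. The function $s$ is the norm of an affine function of $\rho$, so $s''\ge0$. Therefore

$$\phi'=-V-\mu^2-\frac{s''}s+(\mu+\phi)^2\le-c+\frac{2|\phi|}\gamma+\phi^2.$$

Let $\tau=c\gamma\varepsilon/6$. The last inequality gives $\phi'\le-c/2$ wherever $|\phi|\le\tau$, so $\phi$ can cross these levels only downward. Consequently there are $\rho_1\le\rho_2$ in $[0,1-\gamma]$ such that $\phi>\tau$ to the left of $\rho_1$, $\phi<-\tau$ to the right of $\rho_2$, and

$$\rho_2-\rho_1\le4\tau/c\le2\varepsilon/3.$$

The maximizer $\hat\rho$ lies in $[\rho_1,\rho_2]$.

Compute the coefficients of $\mathit{SSE}$ in $O(m+nk^2)$ operations, and apply Theorem 5.1 with $\delta=n\gamma\tau$. This gives $\phi$ within $\tau$ everywhere. Now bisect $[0,1-\gamma]$. Move the left endpoint to the midpoint when the computed $\phi$ is positive there, and move the right endpoint otherwise.

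The left endpoint never exceeds $\rho_2$, and the right endpoint never falls below $\rho_1$. Once they are within $\varepsilon/3$ of each other, the left endpoint is within $\varepsilon$ of $\hat\rho$. ■

## VI. Conclusions and Future Work

On any row-normalized neighborhood structure with $O(n)$ links, the SAR likelihood can be approximated to constant relative error in $\tilde O(n^{4/3})$ expected operations. The bound holds for weighted and directed neighborhoods, and it grows only polylogarithmically in $1/(1-\rho)$.

Three items remain for future work:

1. Replace $mn^{1/3}$ by $m+n^{4/3}$, which would help with large neighborhoods.
2. Determine whether the exponent $4/3$ is optimal under a standard hardness hypothesis.
3. Implement the method. Its logarithmic factors have not been optimized, and the problem size at which it overtakes sparse LU factorization is unknown.

## References

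[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. *SODA*, 2019.

[2] R. Barry and R. K. Pace. Monte Carlo estimates of the log determinant of large sparse matrices. *Linear Algebra and its Applications*, 289, 1999.

[3] M. Celik, B. M. Kazar, S. Shekhar, D. Boley, and D. J. Lilja. NORTHSTAR: A parameter estimation method for the spatial autoregression model. Technical Report 07-004, University of Minnesota, 2007.

[4] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

[6] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

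[7] D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.

[8] D. Durfee, J. Peebles, R. Peng, and A. B. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. *FOCS*, 2017.

[9] Y. Gao, Y. P. Liu, and R. Peng. Fully dynamic electrical flows: Sparse maxflow faster than Goldberg–Rao. *FOCS*, 2021.

[10] K. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

[11] G. Hillier and F. Martellosio. Exact and higher-order properties of the MLE in spatial autoregressive models, with applications to inference. *Journal of Econometrics*, 205, 2018.

[12] J. Kelner and A. Mądry. Faster generation of random spanning trees. *FOCS*, 2009.

[13] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and its Applications*, 4, 1959.

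[14] G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[15] R.-H. Li and Y. Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574, 2026.

[16] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16, 1979.

[17] Y. P. Liu, R. Peng, and J. Yang. Approximate spanning tree counting from uncorrelated edge sets. arXiv:2505.14666, 2025.

[18] P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: A bidirectional approach. *WSDM*, 2016.

[19] K. Ord. Estimation methods for models of spatial interaction. *Journal of the American Statistical Association*, 70, 1975.

[20] R. K. Pace and R. Barry. Quick computation of spatial autoregressive estimators. *Geographical Analysis*, 29, 1997.

[21] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.

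## Appendix I: Accuracy of the Linear Solves

Lemma 4.1 already allows for solver error in Step (i). In Step (ii), compute every required row or column of a matrix $\mathbf G_S$ with entrywise error at most $\eta<1/2$. Raise negative entries to zero and diagonal entries below one to one, which cannot increase the error. If a computed exit law has mass above one, normalize it.

The exact rows of $\mathbf G_S$ sum to at most $1/\gamma$, and $\hat h_i$ and $f_i$ take values in $[0,1]$. It follows that:

- Each exit law is within $O(n\eta)$ of the exact law in total variation.
- Each $\ln G_{R_i}(i,i)$ has error at most $\eta$.
- Each value of $\hat h_i$ and $f_i$ has error at most $2\eta$.
- Along a fixed sequence of draws, each output $Y$ has error at most some $\eta'=O(n^2\eta/\gamma)$.

Couple this run to a run with exact solves that shares its Step (i) and its counts $M_i$. There are at most $n(n+1)(w+1)J$ draws from exit laws. Under a step-by-step maximal coupling, they all agree except with probability $O(n^3wJ\eta)$.

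Suppose they agree. By (7), each exact increment is at most one, so each exact $Y$ is at most $n$. If $\eta'\le1$, each copy of $Z_i$ therefore has error at most $J(n+1)^J\eta'$. Since $M_i/K_i\le n$, the two outputs differ by at most

$$n\eta+n^2J(n+1)^J\eta'.$$

Choose $\eta$ so that $\eta'\le1$, this difference is at most $\delta/4$, and the probability of a differing draw is at most $1/20$. Such a choice exists with $\ln(1/\eta)=\tilde O(1)$. By Fact 2.1, each solve on a set $S$ then costs $\tilde O(\mathrm{vol}(S))$ expected operations, as used in Theorem 4.1. ■
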